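# A Short Proof of Fast Convergence of the Alternating Direction Augmented Lagrangian Method for Sums of Squares Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Komeiji, Kim and Yamashita gave three sign conditions on the $(k+1)$st iteration of the alternating direction augmented Lagrangian (ADAL) method under which iteration $k+3$ exactly solves their semidefinite formulation of a sums of squares (SOS) feasibility problem. We give a shorter proof in the same setting: linearly independent constraints, a fixed penalty parameter and block-diagonal iterates. The solution is written down in advance, and a single substitution, used twice, shows that the method reaches it. Their criterion for convergence in two iterations is a special case. We also shorten the proof of the identities behind their convergence results for univariate trigonometric polynomials in the Dirichlet basis with equally spaced samples.

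**Key words.** Sums of squares, Semidefinite programs, Alternating direction augmented Lagrangian methods, Finite termination, Trigonometric polynomials.

**AMS Classification.** 90C22, 90C25.

## 1 Introduction

We are concerned with finding an SOS representation of a polynomial by a first-order method. Such a representation certifies nonnegativity, and searching for one is a semidefinite program (SDP) [7]. These SDPs quickly become too large for interior-point solvers, which makes the ADAL method of Wen, Goldfarb and Yin [11] attractive.

Komeiji, Kim and Yamashita [4, Theorem 3.1] showed that the ADAL method can terminate exactly on these problems. If the constraints are linearly independent and three sign conditions hold at iteration $k+1$, then iteration $k+3$ is optimal. Their proof computes three successive iterations by nested substitution, and then substitutes backwards to identify the last iterate and check its feasibility. The work was later published as [5]. Only the abstract of [5] was available to us, so statements and comparisons refer to [4].

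The closest other work concerns the Douglas–Rachford method, which is equivalent to the alternating direction method [2]; see [3] for the SDP case. Bauschke, Dao, Noll and Phan [1, proof of Lemma 3.2(ii)] observed that this method stops once the projection and the reflection of an iterate in the first set both belong to the second set. Remark 3.4 shows that the same mechanism underlies the theorem of [4]. Deriving the theorem in that way requires a change of variables in both directions. The finite convergence theorems for polyhedral sets in [1, 8] do not apply directly to the semidefinite cone.

This paper has two aims. The first is to prove the theorem of [4] at full strength with neither nested substitutions nor a change of variables. One of the three conditions says that an explicit matrix $Z$, which always satisfies the linear constraints, is positive semidefinite. The other two put the method in a position from which one step leads to $Z$. The second aim is to replace the trigonometric computation in [4, Appendix A] by one unitary change of basis. The results are those of [4], with the last iterates made explicit. Our contribution is the proofs, which use no result from the papers above.

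Section 2 describes the SDP and the method. Section 3 proves the main theorem, and Section 4 treats trigonometric polynomials. Section 5 gives an example in which the count $k+3$ is attained, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Semidefinite programs

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $X\bullet Y=\operatorname{tr}(XY)$, and $\boldsymbol e$ for the all-ones vector. The projection $\Pi_+$ onto the positive semidefinite cone replaces the negative eigenvalues of a matrix by zero.

Given symmetric matrices $\tilde C,\tilde A_1,\dots,\tilde A_m$ and $b\in\mathbb R^m$, let $\tilde{\mathcal A}(\tilde X)=(\tilde A_i\bullet\tilde X)_{i=1}^m$ and $\tilde{\mathcal A}^*(y)=\sum_i y_i\tilde A_i$. Consider the SDP

$$\min\ \tilde C\bullet\tilde X\quad\text{subject to}\quad \tilde{\mathcal A}(\tilde X)=b,\quad \tilde X\succeq O. \tag{1}$$

A triple $(\tilde X,y,\tilde S)$ is a *KKT point*, or an *exact optimal solution* of (1) and its dual, if

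$$\tilde{\mathcal A}(\tilde X)=b,\qquad \tilde{\mathcal A}^*(y)+\tilde S=\tilde C,\qquad \tilde S\tilde X=O,\qquad \tilde X,\tilde S\succeq O. \tag{2}$$

### 2.2 Alternating direction augmented Lagrangian methods

Fix $\mu>0$. From $\tilde X_0$ and $\tilde S_0$, the ADAL method [11] computes, for $j=0,1,\dots$,

$$
\begin{aligned}
y^{j+1}&=-(\tilde{\mathcal A}\tilde{\mathcal A}^*)^{-1}\{\mu(\tilde{\mathcal A}(\tilde X_j)-b)+\tilde{\mathcal A}(\tilde S_j-\tilde C)\},\\
\tilde W_{j+1}&=\tilde C-\tilde{\mathcal A}^*(y^{j+1})-\mu\tilde X_j,\\
\tilde S_{j+1}&=\Pi_+(\tilde W_{j+1}),\qquad \tilde X_{j+1}=(\tilde S_{j+1}-\tilde W_{j+1})/\mu .
\end{aligned}\tag{3}
$$

We call $(\tilde X_j,y^j,\tilde S_j)$ *iterate $j$*. All arithmetic is exact.

### 2.3 Formulating SOS feasibility problems as SDPs

Given a polynomial $p$ and a vector $v$ of basis functions, the SOS feasibility problem asks for $X\succeq O$ in $\mathbb S^n$ with $p=v^TXv$. Matching coefficients, or values at sample points [6], turns this identity into equations

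$$\mathcal A(X):=(A_i\bullet X)_{i=1}^m=b.$$

Both formulations in [4], numbered (10) and (13) there, are instances of (1) with

$$\tilde A_i=\operatorname{Diag}(0,A_i),\qquad \tilde C=\operatorname{Diag}(1,O). \tag{4}$$

From now on the data have the form (4), and the following is in force.

**Assumption 2.1.** The matrices $A_1,\dots,A_m$ are linearly independent, so that $\mathcal A\mathcal A^*$ is invertible. The starting matrices $\tilde X_0,\tilde S_0$ are block diagonal, with blocks of orders $1$ and $n$.

The iteration (3) preserves this block form. Write

$$\tilde X_j=\operatorname{Diag}(\hat x_j,X_j),\qquad \tilde S_j=\operatorname{Diag}(\hat s_j,S_j),\qquad \tilde W_j=\operatorname{Diag}(w_j,W_j).$$

Since $\tilde{\mathcal A}$ ignores the first block, the first two lines of (3) read

$$\mathcal A\mathcal A^*(y^{j+1})=\mu\,(b-\mathcal A(X_j))-\mathcal A(S_j), \tag{5}$$

$$w_{j+1}=1-\mu\hat x_j,\qquad W_{j+1}=-\mathcal A^*(y^{j+1})-\mu X_j. \tag{6}$$

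By the definition of $\Pi_+$, the third line gives

$$w_j\ge0,\ W_j\preceq O\quad\Longrightarrow\quad \tilde S_j=\operatorname{Diag}(w_j,O),\quad \tilde X_j=\operatorname{Diag}(0,-W_j/\mu). \tag{7}$$

## 3 Fast convergence

The first assertion below is [4, Theorem 3.1]. The second makes it explicit.

**Theorem 3.1.** (Conditions for fast convergence) *Consider the ADAL method for the data (4) under Assumption 2.1. If, for some $k\ge0$,*

$$w_{k+1}\ge0,\qquad W_{k+1}\preceq O,\qquad W_{k+1}\preceq\mathcal A^*\big((\mathcal A\mathcal A^*)^{-1}\mathcal A(S_k)\big), \tag{8}$$

*then iterate $k+3$ is an exact optimal solution. More precisely, put*

$$u=(\mathcal A\mathcal A^*)^{-1}\mathcal A(S_k),\qquad Z=(\mathcal A^*(u)-W_{k+1})/\mu,\qquad \tilde Z=\operatorname{Diag}(0,Z).$$

*Then iterate $k+2$ is $(\tilde Z,u,\tilde C)$, and every later iterate is the KKT point $(\tilde Z,0,\tilde C)$.*

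The proof rests on the fact that, when $S_j=O$, the multiplier absorbs any error lying in the range of $\mathcal A^*$.

**Lemma 3.2.** *Let $Z\succeq O$ satisfy $\mathcal A(Z)=b$, and let $u\in\mathbb R^m$ be arbitrary. If $S_j=O$ and $\tilde X_j=\operatorname{Diag}(0,\,Z-\mathcal A^*(u)/\mu)$, then iterate $j+1$ is $(\operatorname{Diag}(0,Z),u,\tilde C)$.*

*Proof.* The right side of (5) is $\mathcal A\mathcal A^*(u)$, so $y^{j+1}=u$. Then (6) gives $w_{j+1}=1$ and $W_{j+1}=-\mu Z$, and (7) applies. □

*Proof of Theorem 3.1.* The third condition in (8) says that $Z\succeq O$. By (6) and (5),

$$\mu\mathcal A(Z)=\mathcal A(S_k)+\mathcal A\mathcal A^*(y^{k+1})+\mu\mathcal A(X_k)=\mu b.$$

Hence $(\tilde Z,0,\tilde C)$ satisfies (2). By (7), the first two conditions in (8) give $S_{k+1}=O$ and $\tilde X_{k+1}=\operatorname{Diag}(0,\,Z-\mathcal A^*(u)/\mu)$. Lemma 3.2 shows that iterate $k+2$ is $(\tilde Z,u,\tilde C)$. The same lemma, with $0$ in place of $u$, shows that each later iterate is $(\tilde Z,0,\tilde C)$. □

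This completes the proof of the main theorem. To state its consequences, let $\mathcal P=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A$ be the orthogonal projection onto the range of $\mathcal A^*$, and let

$$\Pi_L(X)=X-\mathcal A^*\big((\mathcal A\mathcal A^*)^{-1}(\mathcal A(X)-b)\big)$$

be the orthogonal projection onto $L=\{X:\mathcal A(X)=b\}$. Equations (5) and (6) give

$$W_{j+1}=\mathcal P(S_j)-\mu\,\Pi_L(X_j). \tag{9}$$

Thus $Z=\Pi_L(X_k)$. Projecting an approximate Gram matrix onto $L$ to obtain an exact one is a known device; see Peyrl and Parrilo [9].

**Corollary 3.3.** (Convergence in two iterations [4, Corollary 3.2]) *If $\hat x_0\le1/\mu$, $S_0=O$ and $\Pi_L(X_0)\succeq O$, then iterate $2$ is an exact optimal solution.*

*Proof.* By (6) and (9), $w_1\ge0$ and $W_1=-\mu\Pi_L(X_0)\preceq O=\mathcal P(S_0)$. So Theorem 3.1 applies with $k=0$ and $u=0$. □

**Remark 3.4.** (Relation to the Douglas–Rachford method) This remark is not used in any proof. Put $z_j=\Pi_L(X_j)+\mathcal P(S_j)/\mu$, and let $r_j=2\Pi_L(z_j)-z_j$ be its reflection in $L$. Then $\Pi_L(z_j)=\Pi_L(r_j)=\Pi_L(X_j)$, and $r_j=-W_{j+1}/\mu$ by (9). From (3) we have $X_{j+1}=\Pi_+(r_j)=r_j+S_{j+1}/\mu$, and therefore

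$$z_{j+1}=\Pi_L(r_j)+S_{j+1}/\mu=z_j-\Pi_L(z_j)+\Pi_+(r_j).$$

This is the Douglas–Rachford iteration for $L$ and the semidefinite cone. The last two conditions in (8) become $r_k\succeq O$ and $\Pi_L(z_k)\succeq O$, which is the stopping situation of [1, equation (50)]. To obtain Theorem 3.1 from this, one must still recover $(X_j,y^j,S_j)$ from the sequence $z_j$ and treat the scalar block. Lemma 3.2 avoids the translation in both directions.

## 4 Sums of squares of trigonometric polynomials

We now derive the convergence results of [4, Sections 4.2 and 4.3].

### 4.1 Dirichlet kernel

Let $p_N$ be a real univariate trigonometric polynomial of degree $N$. Put $\Lambda=\{-N/2,-N/2+1,\dots,N/2\}$ and $\tau=2\pi/(N+1)$. The Dirichlet kernel, which is real valued, and the associated basis are

$$K_{N+1}(t)=\frac1{N+1}\sum_{\ell\in\Lambda}\exp(\mathrm i\ell t),\qquad v(t)=\big(K_{N+1}(t-q\tau)\big)_{q=0}^N .$$

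As in [4, 6], the SDP data are

$$A_s=v(t_s)v(t_s)^T,\qquad b_s=p_N(t_s),\qquad t_s=-\pi+\frac{2\pi(s-1)}{2N+1}\qquad(s=1,\dots,2N+1). \tag{10}$$

### 4.2 Conditions for fast convergence

The two identities below are [4, Lemma 4.3]. We prove them by passing to the exponential basis, a standard tool for trigonometric SOS problems [10].

**Lemma 4.1.** *The matrices $A_s$ in (10) are linearly independent, and*

$$\mathcal A^*\big((\mathcal A\mathcal A^*)^{-1}\boldsymbol e\big)=\mathcal P(I)=I.$$

*Proof.* Summing a geometric series gives, for real $\theta$ and integers $d,M$,

$$\sum_{q=0}^{M-1}\exp\big(\mathrm id(\theta+2\pi q/M)\big)=0\qquad\text{if }0<|d|<M. \tag{11}$$

The differences of elements of $\Lambda$ are the integers $-N,\dots,N$. By (11) with $M=N+1$, the square matrix $U$ with entries $U_{q\ell}=\exp(-\mathrm i\ell q\tau)/\sqrt{N+1}$ is unitary. By definition, $v(t)=U\,(\exp(\mathrm i\ell t))_{\ell\in\Lambda}/\sqrt{N+1}$. Since $v$ is real,

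$$U^HA_sU=\frac1{N+1}\Big(\exp\big(\mathrm i(\ell-\ell')t_s\big)\Big)_{\ell,\ell'\in\Lambda}. \tag{12}$$

If $\sum_s y_sA_s=O$, then (12) gives $\sum_s y_s\exp(\mathrm idt_s)=0$ for $|d|\le N$. This is a Vandermonde system with $2N+1$ distinct nonzero nodes, so $y=0$.

Taking traces in (12) gives $\mathcal A(I)=\boldsymbol e$, which is the first identity. Summing (12) over $s$ and using (11) with $M=2N+1$ gives $\mathcal A^*(\boldsymbol e)=\frac{2N+1}{N+1}I$. So $I$ lies in the range of $\mathcal A^*$, and $\mathcal P(I)=I$. □

**Corollary 4.2.** ([4, Corollary 4.4 and Lemma 4.5]) *For the data (10), let $\hat x_0\le1/\mu$, $S_0=O$ and $\breve X=\Pi_L(X_0)$.*

*(i) If $\gamma\ge-\lambda_{\min}(\breve X)$, then iterate $2$ of the ADAL method for $p_N+\gamma$ is an exact optimal solution.*

*(ii) If $X_0=\beta I$ with $\beta\in\mathbb R$ and $\mathcal A^*((\mathcal A\mathcal A^*)^{-1}b)\succeq O$, then the same holds for $p_N$.*

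*Proof.* Passing from $p_N$ to $p_N+\gamma$ replaces $b$ by $b+\gamma\boldsymbol e$. By Lemma 4.1, this replaces $\breve X$ by $\breve X+\gamma I$. In case (ii), the same lemma gives $\breve X=\mathcal A^*((\mathcal A\mathcal A^*)^{-1}b)$. Both claims now follow from Corollary 3.3. □

## 5 An illustrative example

In Theorem 3.1, iterate $k+2$ is dual feasible exactly when $u=0$, that is, when $\mathcal A(S_k)=0$. The third iteration is therefore needed in general.

For example, take $p(x)=2+2x^2$ and $v=(1,x)^T$. Matching coefficients gives $\mathcal A(X)=(X_{11},2X_{12},X_{22})^T$ and $b=(2,0,2)^T$. Start from $\tilde X_0=O$ and $\tilde S_0=\operatorname{Diag}(0,I)$, with $\mu=1$. Then $w_1=1$, $W_1=-I$ and $\mathcal P(S_0)=I$, so (8) holds with $k=0$. We have $\tilde S_j=\tilde C$ and $\hat x_j=0$ for all $j\ge1$, and the remaining variables are as follows.

| $j$ | $X_j$ | $y^j$ | KKT point |
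|---|---|---|---|
| $1$ | $I$ | $(1,0,1)^T$ | no |
| $2$ | $2I$ | $(1,0,1)^T$ | no |
| $\ge3$ | $2I$ | $0$ | yes |

## 6 Concluding remarks

For the data (4) under Assumption 2.1, the fast convergence theorem of [4] follows from one feasibility check and two applications of Lemma 3.2. The Gram matrix obtained is the projection of $X_k$ onto the linear constraints. It appears at iteration $k+2$, and the next iteration only resets the multiplier. As in [4], the theorem is conditional: it does not assert that (8) is eventually satisfied for every SOS polynomial.
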